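# Dimension thresholds for consistency in additive models with missing responses and independent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When responses are missing at random and the number $d$ of covariates is fixed, the components of an additive model can be estimated consistently. We determine how fast $d$ may grow with the sample size $n$. The covariates are independent and uniform, and the components have bounded total Sobolev norm but need not be sparse. The response probability is unknown and only bounded away from zero, and the error law may depend on the covariates. The answer is decided by the tails of the errors. For sub-Gaussian or generalized Gaussian errors, the mean and all components can be estimated consistently, uniformly over the model, if and only if $d\le n^{1+o(1)}$. For bounded errors, and more generally for tails lighter than Gaussian, the condition becomes $d\log d=o(n^2)$. With a known response probability, $\log d=o(n)$ suffices.

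**Keywords:** Additive models; Curse of dimensionality; Marginal integration; Minimax lower bounds; Missing data

**Mathematics Subject Classification:** 62G08; 62C20; 62D10

## 1. Introduction

Nonparametric regression protects against a wrong parametric model, but its accuracy deteriorates quickly with the number of covariates. A standard remedy is the additive model

$$Y=m(\mathbf X)+U,\qquad m(\mathbf x)=\mu+\sum_{\alpha=1}^d g_\alpha(x_\alpha),\qquad \mathbb E(U\mid\mathbf X)=0,\tag{1}$$

whose components can be estimated at univariate rates (Stone, 1985). Marginal integration recovers each component by averaging over the other covariates (Linton and Nielsen, 1995; Hengartner and Sperlich, 2005).

Boente and Martínez (2016) adapted this method to responses missing at random. They proved uniform consistency for fixed $d$, without modelling the response probability. Their errors are generalized Gaussian in the sense of Devroye (1978), with bounded errors as a special case. This leaves open how far additivity protects against dimension once responses are missing. With complete data and independent covariates, $d$ may be almost exponential in $n$. Without any structure on the regression function, an unknown response probability prevents uniformly consistent estimation even of the mean (Robins and Ritov, 1997).

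Results on additive models of growing dimension usually assume sparsity (Raskutti et al., 2012) or $d<n$ (Wahl, 2014; Ferrere et al., 2026). For dense linear models with missing responses and $d$ proportional to $n$, Celentano and Wainwright (2023) and Chen et al. (2024) construct consistent estimators under a generalized linear model for the response probability. For complete data with unknown design covariance, Kong and Valiant (2018) estimate the explained variance with $n=o(d)$. Verzelen and Gassiat (2018) show that consistency fails in that problem when $d\ge n^{1+c}$, and Lu (2026) studies a single coefficient when $d$ is proportional to $n$. Lower bounds that vary a Gaussian covariance are not available here, because the covariate law of the respondents is a bounded reweighting of a known law.

We give necessary and sufficient conditions on $d$ for independent uniform covariates, an unrestricted response probability bounded away from zero, and errors whose law may depend on $\mathbf X$. The two error classes used by Boente and Martínez turn out to have different thresholds: $d\le n^{1+o(1)}$ for generalized Gaussian errors, and $d\log d=o(n^2)$ for bounded errors. The change occurs exactly at Gaussian tails. The main new steps are the lower bound in the first case and an exponentially tilted estimator in the second.

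Section 2 defines the estimators and Section 3 states the results. The proofs are in the Appendix.

## 2. The estimators

We observe $n$ independent copies $(\mathbf x_i,\delta_i,\delta_iy_i)$ of $(\mathbf X,\delta,\delta Y)$. Here $\mathbf X$ is uniform on $[0,1]^d$ and $P(\delta=1\mid\mathbf X,Y)=p(\mathbf X)$.

### 2.1. Marginal integration with many covariates

Fix $K\ge1$. Let $\boldsymbol\phi(\mathbf x)\in\mathbb R^{1+dK}$ list the constant $1$ and the functions $\sqrt2\cos(\pi lx_\alpha)$, for $1\le l\le K$ and $1\le\alpha\le d$. Put $\boldsymbol\theta=\mathbb E[m(\mathbf X)\boldsymbol\phi(\mathbf X)]$ and $\boldsymbol\phi_i=\boldsymbol\phi(\mathbf x_i)$. An estimator of $\boldsymbol\theta$ gives $\widehat\mu$ through its first entry, and $\widehat g_\alpha$ through the cosine sum of its $\alpha$th block.

If $p$ is known, the series form of marginal integration is

$$\widehat{\boldsymbol\theta}^{(0)}=\frac1n\sum_{i=1}^n\frac{\delta_iy_i}{p(\mathbf x_i)}\,\boldsymbol\phi_i .\tag{2}$$

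If $p$ is unknown, we have instead $\mathbf b\approx\Sigma\boldsymbol\theta$, where

$$\mathbf b=\mathbb E[\delta Y\boldsymbol\phi(\mathbf X)],\qquad \Sigma=\mathbb E[\delta\,\boldsymbol\phi(\mathbf X)\boldsymbol\phi(\mathbf X)^{\mathrm T}].$$

Selection makes the covariates dependent, and the sample version of $\Sigma$ is singular when $d\ge n$.

### 2.2. Two proposals for an unknown response probability

For the first estimator, form $k$ disjoint groups $I_0,\dots,I_{k-1}$ of size $\lfloor n/k\rfloor$. Starting from $\widehat{\boldsymbol\theta}_0=\mathbf 0$, let

$$\widehat{\boldsymbol\theta}_{j+1}=\widehat{\boldsymbol\theta}_j+\frac1{|I_j|}\sum_{i\in I_j}\delta_i\big(y_i-\widehat{\boldsymbol\theta}_j^{\mathrm T}\boldsymbol\phi_i\big)\boldsymbol\phi_i,\qquad \widehat{\boldsymbol\theta}^{(1)}=\widehat{\boldsymbol\theta}_k .\tag{3}$$

This is unbiased for a polynomial approximation of $\Sigma^{-1}\mathbf b$, an idea taken from Kong and Valiant (2018).

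For the second estimator, split the sample into halves $I$ and $I'$. For a large $t$, compute

$$\widetilde{\boldsymbol\theta}=\frac1t\,\frac{\sum_{i\in I}\delta_ie^{ty_i}\boldsymbol\phi_i}{\sum_{i\in I}\delta_ie^{ty_i}},\tag{4}$$

with $0/0=0$. Tilting amplifies the many small components by the factor $t$. If the errors have light tails, the distortion caused by selection and noise is only $o(t)$. The few large components are then corrected by least squares:

$$\widehat{\mathbf v}\in\mathop{\rm argmin}_{\mathbf v:\ \|\mathbf v\|_0\le s}\ \sum_{i\in I'}\delta_i\big\{y_i-(\widetilde{\boldsymbol\theta}+\mathbf v)^{\mathrm T}\boldsymbol\phi_i\big\}^2,\qquad\widehat{\boldsymbol\theta}^{(2)}=\widetilde{\boldsymbol\theta}+\widehat{\mathbf v},\tag{5}$$

where $\|\mathbf v\|_0$ counts nonzero entries. Extreme responses have been used to overcome selection in other models, by D'Haultfœuille and Maurel (2013) and Ma et al. (2024).

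## 3. Consistency

### 3.1. Assumptions and notation

**Definition 1.** An *envelope* is an even function $\Psi:\mathbb R\to[0,\infty]$, finite near zero, with $\Psi(t)\ge c_0\min(t^2,|t|)$ for some $c_0>0$. It is *light* if $\liminf_{t\to\infty}\Psi(t)/t^2=0$.

Fix $L>0$, $p_*\in(0,1)$ and an envelope $\Psi$. Let $\mathcal M_d$ be the set of all laws satisfying the following assumptions.

- **D1.** $\mathbf X$ is uniform on $[0,1]^d$.
- **D2.** $P(\delta=1\mid\mathbf X,Y)=p(\mathbf X)\ge p_*$.
- **D3.** $\mathbb E(e^{tU}\mid\mathbf X)\le e^{\Psi(t)}$ for all real $t$.
- **A1.** Model (1) holds, with $\int_0^1g_\alpha=0$ for every $\alpha$.
- **A2.** The $g_\alpha$ are absolutely continuous and $\mu^2+\sum_\alpha\int_0^1(g_\alpha')^2\le L^2$.

**Definition 2.** Let $d=d_n$. Estimators are *uniformly consistent* if the loss

$$\mathcal L=|\widehat\mu-\mu|+\max_{\alpha\le d}\ \sup_{0\le x\le1}|\widehat g_\alpha(x)-g_\alpha(x)|$$

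satisfies $\sup_{P\in\mathcal M_d}P(\mathcal L>\epsilon)\to0$ for every $\epsilon>0$. The same term is used for a single parameter and its absolute error.

**Remark 3.1.** Errors bounded by $c$ correspond to the light envelope $c|t|$. Generalized Gaussian errors correspond to $\sigma^2t^2/\{2(1-c|t|)_+\}$, with $\sigma>0$ and $c\ge0$. This envelope is not light, and $c=0$ gives sub-Gaussian errors. Independent covariates with known continuous marginals can be transformed to satisfy **D1**. Assumption **A2** keeps the variance of $m(\mathbf X)$ bounded and allows every component to be nonzero.

### 3.2. The dimension thresholds

**Theorem 3.2.1.** *Assume **D1** to **D3**, **A1** and **A2**, with an envelope that is not light. Uniformly consistent estimators exist if and only if*

$$\limsup_{n\to\infty}\frac{\log d_n}{\log n}\le1 .\tag{6}$$

*Under (6), the estimator (3) is uniformly consistent for suitable $K_n$ and $k_n$. If (6) fails, neither $\mu$ nor $g_1(0)$ has a uniformly consistent estimator.*

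**Theorem 3.2.2.** *Assume **D1** to **D3**, **A1** and **A2**, with a light envelope. Uniformly consistent estimators exist if and only if*

$$d_n\log d_n=o(n^2).\tag{7}$$

*Under (7), the estimator (5) is uniformly consistent for suitable $K_n$, $t_n$ and $s_n$. If $\limsup d_n/n^2>0$, even $\mu$ alone has no uniformly consistent estimator.*

The impossibility statements remain true when $p$ is continuous and lies within any prescribed positive distance of a constant $q\in(p_*,1)$. The next result shows that, for the components, they depend both on $p$ being unknown and on the error law varying with $\mathbf X$.

**Proposition 3.2.1.** *Assume **D1** to **D3**, **A1**, **A2** and $\log d_n=o(n)$.*

*(a) If $p$ is known, (2) is uniformly consistent for suitable $K_n$.*

*(b) Let $p$ be unknown and $\Psi$ finite everywhere. There are estimators with $\max_\alpha\|\widehat g_\alpha-g_\alpha\|_\infty\to0$ in probability, uniformly over the laws under which $U$ is independent of $\mathbf X$.*

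**Remark 3.2.1.** The two exponents have an informal explanation. A contraction of $j$ moment tensors along a tree, such as an inner product for $j=2$, can be estimated when $d^{j-1}\ll n^j$. Inverting $\Sigma$ uses arbitrarily large $j$, which leads to (6). Tilting needs only $j=2$, which leads to (7). For the lower bound in Theorem 3.2.1 we construct two models with different means whose tree contractions all agree up to a given size.

**Remark 3.2.2.** The upper bounds cover errors of the form $\sigma(\mathbf X)\epsilon$, as in Boente and Martínez (2016), whenever **D3** holds. The lower bounds use the full class **D3**, and we do not claim them for that scale submodel. For $\mu$ alone and a light envelope, Theorem 3.2.2 leaves a logarithmic gap.

## Appendix

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. Constants $C$ never depend on $n$ or $d$.

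### A.1. The upper bounds

In this section the tuning constants are fixed, and $o_P$ and $O_P$ are uniform over the model. It suffices to find, for each $\epsilon>0$, tuning constants with $\mathcal L\le\epsilon+o_P(1)$. One then lets $\epsilon$ decrease slowly with $n$.

Put $L_\alpha=\|g_\alpha'\|_2$, so that $\|g_\alpha\|_\infty\le L_\alpha$ and $\sum L_\alpha^2\le L^2$. By Hoeffding's lemma, $m(\mathbf X)$ and the variables $\mathbf a^{\mathrm T}\boldsymbol\phi(\mathbf X)$ with $|\mathbf a|\le1$ are uniformly sub-Gaussian. By **D3**, $Y$ is uniformly sub-exponential.

**Lemma A.1.** *We have $p_*I\preceq\Sigma\preceq I$ and $|\mathbf b-\Sigma\boldsymbol\theta|\le L/K$. If $\widehat{\boldsymbol\theta}-\boldsymbol\theta=\mathbf e_1+\mathbf e_2$ with $|\mathbf e_1|\le\rho+o_P(1)$ and $\|\mathbf e_2\|_\infty=o_P(1)$, then*

$$\mathcal L\le3\sqrt K\rho+LK^{-1/2}+o_P(1).$$

*Proof.* The entries of $\boldsymbol\phi$ are orthonormal, which gives the first claim. The cosine coefficients of $g_\alpha$ satisfy $\sum_l(\pi l)^2\theta_{\alpha l}^2=L_\alpha^2$. Hence $\|m-\boldsymbol\theta^{\mathrm T}\boldsymbol\phi\|_2\le L/K$, and Bessel's inequality gives the second claim. By the Cauchy–Schwarz inequality, truncating $g_\alpha$ costs at most $LK^{-1/2}$ in supremum norm, and a block error of length $\rho$ costs at most $\sqrt{2K}\rho$. □

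**Proof of sufficiency in Theorem 3.2.1.** Let $\boldsymbol\theta^*=\Sigma^{-1}\mathbf b$, so that $|\boldsymbol\theta^*-\boldsymbol\theta|\le L/(p_*K)$. By (3),

$$\widehat{\boldsymbol\theta}_{j+1}-\boldsymbol\theta^*=(I-\Sigma)(\widehat{\boldsymbol\theta}_j-\boldsymbol\theta^*)+\boldsymbol\xi_j,$$

where, given the earlier groups, $\boldsymbol\xi_j$ is an average of independent centered vectors. For $|\mathbf a|\le1$, the moment bounds above yield

$$\mathbb E(\mathbf a^{\mathrm T}\boldsymbol\xi_j)^4\le Cn^{-2}\big(1+\mathbb E|\widehat{\boldsymbol\theta}_j|^4\big).$$

Thus $\mathbb E|\boldsymbol\xi_j|^4\le C(d/n)^2(1+\mathbb E|\widehat{\boldsymbol\theta}_j|^4)$, and by induction $\mathbb E|\widehat{\boldsymbol\theta}_j|^4\le C(1+d/n)^{2j}$. Now

$$\widehat{\boldsymbol\theta}_k-\boldsymbol\theta^*=-(I-\Sigma)^k\boldsymbol\theta^*+\mathbf e_2,\qquad\mathbf e_2=\sum_{j<k}(I-\Sigma)^{k-1-j}\boldsymbol\xi_j .$$

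The rows of the matrices in this sum have length at most one. Under (6), therefore,

$$\mathbb E\|\mathbf e_2\|_\infty^4\le Cdn^{-2}(1+d/n)^{2k}\to0 .$$

Apply Lemma A.1 with $\rho=L/(p_*K)+2L(1-p_*)^k/p_*$, choosing first $K$ and then $k$ large. □

**Proof of sufficiency in Theorem 3.2.2.** Take $t\ge1$ from a sequence tending to infinity along which $\Psi(8t)/t^2\to0$. Put $s=1+K\lceil L^2t^4\rceil$ and

$$\boldsymbol\theta_t=\frac{\mathbb E[\delta e^{tY}\boldsymbol\phi]}{t\,\mathbb E[\delta e^{tY}]}.$$

*Step 1: $\boldsymbol\theta-\boldsymbol\theta_t$ is nearly sparse.* Let $Q$ and $R$ have densities proportional to $e^{tm(\mathbf x)}$ and $p(\mathbf x)\mathbb E(e^{tY}\mid\mathbf x)$. Then $Q$ is a product measure and $t\boldsymbol\theta_t=\mathbb E_R\boldsymbol\phi$. Jensen's inequality gives $1\le\mathbb E(e^{tU}\mid\mathbf X)\le e^{\Psi(8t)}$. Hence $dR/dQ\le e^H$, where $H=\Psi(8t)+\log(1/p_*)$.

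For a unit vector $\mathbf a$ and $\lambda>0$, Jensen's inequality under $R$ and Hoeffding's lemma under $Q$ give

$$\lambda\,\mathbf a^{\mathrm T}(\mathbb E_R\boldsymbol\phi-\mathbb E_Q\boldsymbol\phi)\le H+\log\mathbb E_Qe^{\lambda\mathbf a^{\mathrm T}(\boldsymbol\phi-\mathbb E_Q\boldsymbol\phi)}\le H+K\lambda^2 .$$

Therefore $|\mathbb E_R\boldsymbol\phi-\mathbb E_Q\boldsymbol\phi|\le2\sqrt{KH}$.

If $L_\alpha\le t^{-2}$, the $\alpha$th marginal density of $Q$ is $1+tg_\alpha+O(t^2L_\alpha^2)$. By Bessel's inequality, the $\alpha$th block of $t^{-1}\mathbb E_Q\boldsymbol\phi-\boldsymbol\theta$ then has length at most $C_0L_\alpha/t$, with $C_0$ absolute. At most $L^2t^4$ indices have $L_\alpha>t^{-2}$. Collecting their blocks and the intercept in a vector $\mathbf v$, we obtain

$$\boldsymbol\theta-\boldsymbol\theta_t=\mathbf v+\mathbf e,\qquad\|\mathbf v\|_0\le s,\qquad|\mathbf e|\le\frac{2\sqrt{KH}+C_0L}{t}.\tag{A.1}$$

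*Step 2: sampling errors.* We have $\mathbb Ee^{8tY}\le C$ and $\mathbb E[\delta e^{tY}]\ge p_*e^{-tL}$. By Bessel's inequality, $|\boldsymbol\theta_t|$ and $|\mathbf v|$ are bounded.

The vector $\widetilde{\boldsymbol\theta}-\boldsymbol\theta_t$ is an $O_P(1)$ scalar times the average $\bar{\boldsymbol\xi}$ of the centered vectors $\delta_ie^{ty_i}(\boldsymbol\phi_i-t\boldsymbol\theta_t)$, $i\in I$. By Hölder's and Rosenthal's inequalities, $\mathbb E(\mathbf a^{\mathrm T}\bar{\boldsymbol\xi})^6\le Cn^{-3}$ for $|\mathbf a|\le1$. Since $d=o(n^2)$,

$$\|\widetilde{\boldsymbol\theta}-\boldsymbol\theta_t\|_\infty+\|\Sigma(\widetilde{\boldsymbol\theta}-\boldsymbol\theta_t)\|_\infty=o_P(1),\qquad|\widetilde{\boldsymbol\theta}|=O_P\big(1+\sqrt{d/n}\big).$$

Let $\widehat\Sigma$ and $\widehat{\mathbf b}$ be the sample moments on $I'$. By Bernstein's inequality, their largest entrywise errors are $o_P(1)$. Given the first half of the sample, each entry of $\delta_i\boldsymbol\phi_i\boldsymbol\phi_i^{\mathrm T}(\widetilde{\boldsymbol\theta}+\mathbf v)$ has sub-Gaussian norm at most $C|\widetilde{\boldsymbol\theta}+\mathbf v|$. By (7),

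$$\|(\widehat\Sigma-\Sigma)(\widetilde{\boldsymbol\theta}+\mathbf v)\|_\infty=O_P\Big(\big(1+\sqrt{d/n}\big)\sqrt{\log(2d)/n}\Big)=o_P(1).$$

*Step 3: the correction.* The vector $\boldsymbol\Delta=\widehat{\mathbf v}-\mathbf v$ has at most $2s$ nonzero entries, and (5) implies

$$\boldsymbol\Delta^{\mathrm T}\widehat\Sigma\boldsymbol\Delta\le2\boldsymbol\Delta^{\mathrm T}\{\widehat{\mathbf b}-\widehat\Sigma(\widetilde{\boldsymbol\theta}+\mathbf v)\}.$$

The left side is at least $\{p_*-o_P(1)\}|\boldsymbol\Delta|^2$. By Step 2, the vector in braces equals $\mathbf b-\Sigma\boldsymbol\theta+\Sigma\mathbf e$ up to $o_P(1)$ in maximum norm. Hence

$$|\boldsymbol\Delta|\le2(L/K+|\mathbf e|)/p_*+o_P(1).$$

Finally, $\widehat{\boldsymbol\theta}^{(2)}-\boldsymbol\theta=(\boldsymbol\Delta-\mathbf e)+(\widetilde{\boldsymbol\theta}-\boldsymbol\theta_t)$. Apply Lemma A.1 and (A.1), choosing first $K$ and then $t$ large. □

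**Proof of Proposition 3.2.1.** (a) The entries of (2) are unbiased averages of uniformly sub-exponential variables. Bernstein's inequality and Lemma A.1 apply.

(b) Divide $[0,1]$ into $K$ equal intervals $B_l$, and put $M_{\alpha l}=\mathbb E[\delta e^{tY}1\{X_\alpha\in B_l\}]$. By independence, $M_{\alpha l}$ lies between $p_*$ and $1$ times $c_\alpha\int_{B_l}e^{tg_\alpha}$, where $c_\alpha$ does not depend on $l$. Hence $t^{-1}\log M_{\alpha l}$, minus its average over $l$, is within $2LK^{-1/2}+t^{-1}\log(1/p_*)$ of $g_\alpha$ on $B_l$.

Since $M_{\alpha l}\ge p_*e^{-2tL}/K$, it remains to show that the sample versions converge uniformly in $(\alpha,l)$. Truncate $e^{ty_i}$ at a large constant $T$ and use Hoeffding's inequality. All truncation errors are bounded by the single average of $e^{ty_i}1\{e^{ty_i}>T\}$, whose mean is at most $C/T$. □

### A.2. The lower bound in Theorem 3.2.1

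Both lower bounds use the functions

$$\varsigma(z)=\sqrt e\,\sin z,\qquad w(x)=c\,\mathrm{sgn}(2x-1)\,|2x-1|^{1+\sqrt{3/2}},$$

with $c$ chosen so that $\int_0^1w^2=1$. For a standard normal $N$, we have $\mathbb E\varsigma(N)=0$ and $\mathbb E[N\varsigma(N)]=1$. The function $w$ is continuously differentiable. The variable $w(X_1)$ is bounded and symmetric with fourth moment $3$, so its first five moments are those of $N$.

We first construct two models on $\mathbb R^r$ and then hide $\mathbb R^r$ in random directions. Hidden directions with matched moments were used by Diakonikolas et al. (2017). Here we cannot match all low-order moments, since those of order at most two already determine $\mu$. We use a weaker notion.

Fix $k\ge2$ and $r=2k+3$. Write $\langle F\rangle$ for the standard Gaussian mean of $F$ on $\mathbb R^r$. Given subspaces $V_0\subset\dots\subset V_{k+1}$, let $\mathcal F_l$ be the space of polynomials of degree at most $k$ in the linear forms $\mathbf u\cdot\mathbf z$, $\mathbf u\in V_l$. Let $\mathcal H$ be the span of the products of elements of $\mathcal F_k$ with affine functions. Call a pair of functions $(f_0,f_1)$ *matched* if

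$$\langle f_0F\,\mathbf z\rangle\in V_{l+1}\quad(F\in\mathcal F_l,\ 0\le l\le k),\qquad\langle f_1F\rangle=\langle f_0F\rangle\quad(F\in\mathcal H).\tag{A.2}$$

This property involves only moments of degree at most $k+1$. Matched pairs form a linear space. It contains $(1,1)$, because $\langle F\mathbf z\rangle=\langle\nabla F\rangle\in V_l$.

Denote the coordinates by $z_0,z_1,z_1',\dots,z_{k+1},z_{k+1}'$. Trigonometric polynomials may have arbitrary real frequencies.

**Lemma A.2.** *Let $q\in(0,1)$ and $\eta>0$. There are subspaces $V_l$, a vector $\boldsymbol\gamma$, a number $t_0>0$, and real trigonometric polynomials $p_0,p_1$ depending continuously on $a\in[-1,1]$, with the following properties for every $a$. For $\omega\in\{0,1\}$, put $m_\omega=z_0+\omega t_0(a+\boldsymbol\gamma\cdot\mathbf z)$.*

*(a) $|p_\omega-q|\le\eta$ on $\mathbb R^r$, and $|p_\omega-q|\le\eta e^{\eta|\mathbf z|^2}$ on $\mathbb C^r$.*

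*(b) $\langle p_0\rangle=q$ and $\langle p_0m_0\rangle=0$.*

*(c) The pairs $(p_0,p_1)$ and $(p_0m_0,p_1m_1)$ are matched.*

*Proof.* By uniqueness of Fourier transforms, no nonzero polynomial is orthogonal to all trigonometric polynomials. So each finite-dimensional space of polynomials has a *dual* space of trigonometric polynomials in the same variables, in which every linear functional is represented uniquely as $F\mapsto\langle\tau F\rangle$.

Let $E_l$ be the span of the coordinate vectors with index at most $l$. Let $\mathcal P_l$ be the polynomials of degree at most $k+1$ in those coordinates.

*Construction of $p_0$.* Start with $p^{(0)}=q$, $A_0=z_0$ and $B_0=a$. For $l=0,\dots,k$, take $\tau_l,\tau_l'$ in the dual of $\mathcal P_l$ with

$$\langle\tau_lF\rangle=\langle p^{(l)}A_lF\rangle,\qquad\langle\tau_l'F\rangle=\langle p^{(l)}B_lF\rangle\qquad(F\in\mathcal P_l).$$

Then set

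$$p^{(l+1)}=p^{(l)}-\frac{\varsigma(z_{l+1})\tau_l+\varsigma(z_{l+1}')\tau_l'}{M_l},\qquad A_{l+1}=A_l+M_lz_{l+1},\qquad B_{l+1}=B_l+M_lz_{l+1}' .$$

Choose the constants $M_l$ successively, independently of $a$, so large that $p_0=p^{(k+1)}$ satisfies (a) with $\eta/2$. Property (b) follows from $\mathbb E\varsigma(N)=0$.

Integrating over the two new coordinates gives

$$\langle p^{(l+1)}A_{l+1}F\rangle=\langle p^{(l+1)}B_{l+1}F\rangle=0\qquad(F\in\mathcal P_l).\tag{A.3}$$

In particular, $\tau_{l+1}$ and $\tau_{l+1}'$ are orthogonal to $\mathcal P_l$. Write $A_{k+1}=\boldsymbol\lambda\cdot\mathbf z$ and $B_{k+1}=a+\boldsymbol\gamma\cdot\mathbf z$, and define $V_l=E_l\cap\boldsymbol\lambda^\perp$.

Let $F\in\mathcal P_l$ with $l\le k$. For $i\ge l+2$ we have $\langle p_0Fz_i\rangle=-\langle\tau_{i-1}F\rangle/M_{i-1}=0$, and likewise for $z_i'$. Together with (A.3) at the last step, this shows that $\langle p_0F\mathbf z\rangle\in V_{l+1}$. Both $\mathcal F_l$ and $z_0\mathcal F_l$ lie in $\mathcal P_l$. So the first condition in (A.2) holds for $p_0$ and for $p_0m_0$.

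*Construction of $p_1$.* The coefficient of $z_0$ in $\boldsymbol\lambda\cdot\mathbf z$ is $1$, so $z_0$ is not a linear form from $V_k$. Choose linear coordinates that include $z_0$ and a basis of the forms from $V_k$. In these coordinates $\mathcal H$ is spanned by monomials, and those divisible by $z_0$ belong to $z_0\mathcal F_k$. Hence, writing $\mathcal H=\mathcal F_k\oplus\mathcal H'$, the sum $\mathcal H+z_0\mathcal H'$ is direct.

Seek $h$ in the dual of this sum such that

$$\langle hF\rangle=0\quad(F\in\mathcal H),\qquad\langle hm_1F\rangle=-t_0\langle p_0B_{k+1}F\rangle\quad(F\in\mathcal H').\tag{A.4}$$

This square linear system is invertible at $t_0=0$. For small $t_0$ it therefore has a solution that is continuous in $a$ and tends to zero with $t_0$, uniformly in $a$.

The second equation in (A.4) also holds for $F\in\mathcal F_k$. Its left side vanishes because $m_1F\in\mathcal H$, and its right side vanishes by (A.3). Thus $p_1=p_0+h$ satisfies (c), and it satisfies (a) when $t_0$ is small. □

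The next lemma is the known criterion for one channel to be less noisy than another (van Dijk, 1997; Makur and Polyanskiy, 2018). Its use to reduce a testing problem to a sparse random graph follows the information-percolation method of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020). For weights $\Delta$ on a finite set $\Theta$, write $f_\Delta=\sum_\vartheta\Delta(\vartheta)f_\vartheta$.

**Lemma A.3.** *Let $(f_\vartheta)$ and $(f_\vartheta')$ be two families of densities indexed by $\Theta$. Suppose that*

$$\int f_\Delta^2/f_\Pi\le\int (f_\Delta')^2/f_\Pi'\tag{A.5}$$

*for every strictly positive probability $\Pi$ and every $\Delta$ with sum zero. Then, under any prior, $n$ observations from the first family have no more mutual information with a function $\omega(\vartheta)$ than $n$ observations from the second.*

*Proof.* Let $\mathcal I(\Pi)$ and $\mathcal I'(\Pi)$ be the mutual informations between $\vartheta\sim\Pi$ and one observation. Their second derivatives in direction $\Delta$ are minus the two sides of (A.5). Hence $\mathcal I'-\mathcal I$ is concave, and by continuity it is concave on the closed simplex.

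The information about $\omega$ equals $\mathcal I(\Pi)-\mathbb E\,\mathcal I(\Pi(\cdot\mid\omega))$, so Jensen's inequality settles $n=1$. In general, replace the observations one at a time. At each replacement use the chain rule, and apply the case $n=1$ to the posterior given the other observations. □

Put $D=d-1$ and $W_j=w(X_{j+1})$. Choose an orthonormal basis of $\mathbb R^r$ in which every $V_l$ is a coordinate subspace. For $\mathbf s=(\mathbf s_1,\dots,\mathbf s_D)$, where each $\mathbf s_j$ has coordinates $\pm1$ in this basis, let

$$\mathbf Z=D^{-1/2}\sum_{j=1}^D\mathbf s_jW_j .$$

One observation consists of $(X_2,\dots,X_d)$ and a label $o$, whose conditional density with respect to a probability $\nu$ is $f_\omega(o,\mathbf Z)$.

**Proposition A.1.** *There is $\eta>0$, depending only on $r$, with the following property. Suppose that, for every $o$, the functions $f_0(o,\cdot)$ and $f_1(o,\cdot)$ are entire, are matched, have Gaussian mean one, and satisfy*

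$$|f_\omega(o,\mathbf z)-1|\le\eta e^{\eta|\mathbf z|^2}\ \text{ on }\mathbb C^r,\qquad f_\omega(o,\mathbf z)\ge\tfrac18e^{-\eta|\mathbf z|^2}\ \text{ on }\mathbb R^r.\tag{A.6}$$

*If $n^{k+1}/D^k\to0$, there are priors on $\mathbf s$ under which the total variation distance between the laws of $n$ observations for $\omega=0$ and $\omega=1$ tends to zero.*

*Proof.* Initially let $\mathbf s$ be uniform. The constants in Steps 1 and 2 depend only on $r$.

*Step 1: a multilinear expansion.* For $\boldsymbol\zeta\in\mathbb C^r$, let $\xi_j=D^{-1/2}(\boldsymbol\zeta\cdot\mathbf s_j)W_j$, where the dot product is bilinear. The matrix $\Gamma=D^{-1}\sum_j\mathbf s_j\mathbf s_j^{\mathrm T}W_j^2-I$ is bounded, and its norm is $O(D^{-1/2})$ in $L^8$. We claim that

$$\Big|1-e^{\boldsymbol\zeta\cdot\boldsymbol\zeta/2}\prod_j(1+\xi_j)e^{-\xi_j}\Big|\le Ce^{C|\boldsymbol\zeta|^2}\big(\|\Gamma\|+D^{-1/2}\big).$$

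If all $|\xi_j|\le1/2$, the subtracted term is $\exp\{-\boldsymbol\zeta^{\mathrm T}\Gamma\boldsymbol\zeta/2+O(\sum|\xi_j|^3)\}$. The claim follows because $\sum|\xi_j|^3\le C\min(|\boldsymbol\zeta|^2,|\boldsymbol\zeta|^3D^{-1/2})$. Otherwise $|\boldsymbol\zeta|\ge\sqrt D/C$, and the claim follows from $|(1+\xi)e^{-\xi}|\le e^{|\xi|^2/2}$.

The vector $\mathbf Z$ is sub-Gaussian, uniformly in $\mathbf s$. By Hölder's inequality, for some $\kappa\ge6r+1$,

$$\Big\|e^{\boldsymbol\zeta\cdot\mathbf Z}-e^{\boldsymbol\zeta\cdot\boldsymbol\zeta/2}\prod_j(1+\xi_j)\Big\|_{L^4(\mathbf s,W)}\le CD^{-1/2}e^{\kappa|\boldsymbol\zeta|^2}.\tag{A.7}$$

Now let $\boldsymbol\zeta$ have density proportional to $e^{-|\boldsymbol\zeta|^2/b}$ on $\mathbb C^r$, with $b=1/(2\kappa+2)$, and take $\eta\le b^2$. We use the reproducing formula of Bargmann (1961): an entire function $F$ that is square integrable with weight $e^{-b|\mathbf z|^2}$ satisfies

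$$F(\mathbf z)=\mathbb E_{\boldsymbol\zeta}\big[F(\bar{\boldsymbol\zeta}/b)\,e^{\boldsymbol\zeta\cdot\mathbf z}\big].$$

Apply it to $F=f_\omega(o,\cdot)-1$, for which $|F(\bar{\boldsymbol\zeta}/b)|\le\eta e^{|\boldsymbol\zeta|^2}$. Insert (A.7) and expand the product. This gives

$$f_\omega(o,\mathbf Z)=1+\sum_{J\ne\emptyset}c_J\prod_{j\in J}W_j+R,\qquad c_J=D^{-|J|/2}\Big\langle\prod_{j\in J}\partial_{\mathbf s_j}f_\omega(o,\cdot)\Big\rangle,\tag{A.8}$$

with $\|R\|_{L^4(\mathbf s,W)}\le CD^{-1/2}$ uniformly in $o$. The same integral, together with $|\boldsymbol\zeta\cdot\mathbf s_j|\le\sqrt r|\boldsymbol\zeta|$ and $x^i\le\sqrt{i!}\,12^{-i/2}e^{6x^2}$, gives

$$c_J^2\le\bar c_{|J|}^{\,2},\qquad \bar c_i^{\,2}=C_1\eta^2\,12^{-i}\Big/\binom Di .\tag{A.9}$$

From now on $\|\cdot\|_4$ refers to $W$ only. Let $S$ be the set of $\mathbf s$ for which $\int\|R\|_4^2\,d\nu\le(nD)^{-1/2}$ for both values of $\omega$. Markov's inequality gives $P(\mathbf s\notin S)\le C\sqrt{n/D}\to0$. Our prior is uniform on $S$.

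*Step 2: a more informative observation.* Let $\vartheta=(\omega,\mathbf s)\in\{0,1\}\times S$. Take $\Pi$ and $\Delta$ as in Lemma A.3, and write $\Delta c_J=\sum_\vartheta\Delta(\vartheta)c_J(o,\vartheta)$. For small $\eta$, convexity and (A.6) give $\mathbb E_Wf_\Pi^{-2}\le C$. Hence $\mathbb E_W(f_\Delta^2/f_\Pi)\le C\|f_\Delta\|_4^2$.

We use the inequality of Bonami (1970),

$$\Big\|\sum_Ja_J\prod_{j\in J}W_j\Big\|_4^2\le\sum_J3^{|J|}a_J^2 .$$

For our variables it follows by induction from $\mathbb E(A+W_jB)^4\le(\|A\|_4^2+3\|B\|_4^2)^2$, where $(A,B)$ is independent of $W_j$. For the remainder, the Minkowski and Cauchy–Schwarz inequalities give

$$\|R_\Delta\|_4^2\le\sum_\vartheta\frac{\Delta(\vartheta)^2}{\Pi(\vartheta)}\ \sum_\vartheta\Pi(\vartheta)\|R_\vartheta\|_4^2 .$$

Integrating over $o$, we find

$$\int\frac{f_\Delta^2}{f_\Pi}\le C_2\int\sum_{J\neq\emptyset}3^{|J|}(\Delta c_J)^2\,d\nu+\frac{C_2}{\sqrt{nD}}\sum_\vartheta\frac{\Delta(\vartheta)^2}{\Pi(\vartheta)}.\tag{A.10}$$

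Define an auxiliary observation by three exclusive cases.

- With probability $4^{-i}$, for $1\le i\le D$, draw $o\sim\nu$ and an independent uniform set $J$ of size $i$. Report $o$, $J$, and a random sign with mean $c_J/\bar c_i$.
- With probability $C_2/\sqrt{nD}$, report $\vartheta$.
- Otherwise report nothing.

A sign with mean $u(\vartheta)$ contributes at least $(\Delta u)^2$ to the right side of (A.5). By (A.9), that side is therefore at least the right side of (A.10) with the first $C_2$ replaced by $1/(C_1\eta^2)$. Thus (A.5) holds when $\eta$ is small.

*Step 3: the auxiliary sample forms a forest.* Take $n$ auxiliary observations, with $\mathbf s$ again uniform. The probability that one of them reports $\vartheta$ is $O(\sqrt{n/D})$. Form a bipartite graph by joining each observation to the indices in its set $J$. This graph and the labels are independent of $\vartheta$.

Given its size, a set $J'$ meets a fixed set $J$ with probability at most $|J||J'|/D$. The sizes have bounded moments of every order. Summing over spanning trees, the probability that some component contains $k+1$ or more observations is $O(n^{k+1}/D^k)$.

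A set contains two given indices with probability $O(D^{-2})$. So the probability of a cycle through $l$ observations, $2\le l\le k$, is $O((n/D)^l)$. With probability tending to one, every component is therefore a tree with at most $k$ observations.

*Step 4: on such a forest, the law of the signs does not depend on $\omega$.* Condition on the graph and the labels. The law of the signs is determined by the expectations $\mathbb E_{\mathbf s}\prod c_J$ over subsets of the observations. These factor over connected pieces, so consider one connected subset. If some index belongs to only one of its sets, the expectation is zero. Otherwise every set has fewer than $k$ elements.

Let $\mathbf u_1,\dots,\mathbf u_i\in V_l$, with $i,l\le k$, and put $F=\prod_{h\le i}(\mathbf u_h\cdot\mathbf z-\partial_{\mathbf u_h})1\in\mathcal F_l$. Gaussian integration by parts gives

$$\langle\partial_{\mathbf u_1}\cdots\partial_{\mathbf u_i}f_\omega\rangle=\langle f_\omega F\rangle,\qquad\langle\partial_{\mathbf v}\partial_{\mathbf u_1}\cdots\partial_{\mathbf u_i}f_\omega\rangle=\mathbf v\cdot\langle f_\omega(F\mathbf z-\nabla F)\rangle.\tag{A.11}$$

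By (A.2), neither expression depends on $\omega$, and the last vector lies in $V_{l+1}$. Moreover, by the choice of basis,

$$\mathbb E\Big[\mathbf s_j\prod_{h\le i}(\mathbf u_h\cdot\mathbf s_j)\Big]\in V_l .\tag{A.12}$$

Root the tree at an observation and integrate the $\mathbf s_j$ from the leaves upward. Give leaf observations height one. By (A.11), (A.12) and induction, a non-root observation of height $l$ passes to its parent index $j$ a factor $\mathbf u\cdot\mathbf s_j$, where $\mathbf u\in V_l$ does not depend on $\omega$. At the root, the first identity in (A.11) shows that the whole expectation does not depend on $\omega$.

The two auxiliary mixtures thus have total variation distance $o(1)$. This remains true after conditioning on $\mathbf s\in S$, so their mutual information with a uniform $\omega$ tends to zero. Lemma A.3 and Pinsker's inequality complete the proof. □

**Proof of necessity in Theorem 3.2.1.** If (6) fails, then $n^{k+1}/D^k\to0$ along a subsequence, for some $k\ge2$. Fix $q\in(p_*,1)$, and let $\eta$ be given by Proposition A.1. Apply Lemma A.2 with a constant much smaller than $\eta$, $q-p_*$ and $\eta\min(q,1-q)$. We must construct response laws with uniformly sub-Gaussian errors whose densities are matched.

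Let $\varphi$ and $\psi$ be the $N(0,1)$ and $N(0,4)$ densities, and put

$$\Lambda(y\mid v)=\tfrac12e^{-v^2}\{\psi(y)+\varphi(y-2v)\}+(1-e^{-v^2})\varphi(y-v),\qquad\Lambda_0=\Lambda(\cdot\mid0).$$

For real $v$ this is a density with mean $v$, and

$$\Lambda(y\mid v)\ge\tfrac13e^{-v^2}\Lambda_0(y),\qquad\sup_v\int e^{(y-v)^2/32}\Lambda(y\mid v)\,dy<\infty.\tag{A.13}$$

The ratio $G_y(v)=\Lambda(y\mid v)/\Lambda_0(y)$ is entire in $v$. Since $\psi/\Lambda_0\le2$ and $\varphi/\Lambda_0\le4e^{-3y^2/8}$, it is bounded by $Ce^{C|v|^2}$ uniformly in $y$. As $G_y(0)=1$, the Schwarz lemma gives

$$\sup_y|G_y(v)-1|\le C|v|e^{C|v|^2}\qquad(v\in\mathbb C).\tag{A.14}$$

Put $v_\omega=\epsilon m_\omega$ for a small $\epsilon>0$, and let $\chi(y)=\mathrm{sgn}(y)/\int|u|\Lambda_0(u)\,du$. In the dual of the polynomials of degree at most $k+1$, define $\tau_{\omega,y}$ by requiring, for all such polynomials $F$,

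$$\langle e^{-v_\omega^2}\tau_{\omega,y}F\rangle=\big\langle p_\omega\{G_y(v_\omega)-1-\chi(y)v_\omega\}F\big\rangle.\tag{A.15}$$

The system is invertible at $\epsilon=0$, hence for small $\epsilon$, and its matrix does not depend on $y$. By (A.14), the coefficients of $\tau_{\omega,y}$ are $O(\epsilon)$ uniformly in $y$ and $a$. The expression in braces integrates to zero against both $\Lambda_0(y)\,dy$ and $y\Lambda_0(y)\,dy$. The same is therefore true of $\tau_{\omega,y}$.

Take either $a\equiv1$ or $a=\cos(\pi X_1)$, and evaluate all functions at $\mathbf Z$. Given $\mathbf X$, let $\delta$ be Bernoulli with parameter $p_\omega$. Independently, let $Y$ have density

$$\Lambda(y\mid v_\omega)-\Lambda_0(y)\,e^{-v_\omega^2}\,\tau_{\omega,y}/p_\omega .$$

This function has integral one and mean $v_\omega$. For small $\epsilon$, (A.13) shows that it lies between $\frac12\Lambda(y\mid v_\omega)$ and $\frac32\Lambda(y\mid v_\omega)$. The errors are thus centered and satisfy $\mathbb E(e^{tU}\mid\mathbf X)\le e^{Ct^2}$.

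The regression function $v_\omega$ is additive, with Sobolev norm bounded uniformly in $d$ and $\mathbf s$. An envelope that is not light satisfies $\Psi(t)\ge ct^2$ for all $t$ and some $c>0$. After multiplying $Y$ by a small constant, all these laws belong to $\mathcal M_d$. This rescaling does not affect testing, so we ignore it.

Use the label $o=(X_1,\delta,\delta Y)$. Let $\nu$ be its law when $X_1$ is uniform, $\delta$ is Bernoulli with parameter $q$, and $Y\sim\Lambda_0$, all independent. Then

$$f_\omega=\frac{1-p_\omega}{1-q}\quad(\delta=0),\qquad f_\omega=\frac{p_\omega G_y(v_\omega)-e^{-v_\omega^2}\tau_{\omega,y}}{q}\quad(\delta=1).$$

For small $\epsilon$, (A.6) follows from Lemma A.2(a), (A.13) and (A.14). By (A.15), the second function has the same moments of degree at most $k+1$ as $\{p_\omega+\epsilon\chi(y)p_\omega m_\omega\}/q$. By Lemma A.2(b) and (c), the functions $f_0$ and $f_1$ are therefore matched and have Gaussian mean one, for every label.

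Proposition A.1 shows that the error probabilities of any test of $\omega=0$ against $\omega=1$ sum to $1-o(1)$. The two hypotheses differ by a fixed positive amount in $\mu$ when $a\equiv1$, and in $g_1(0)$ when $a=\cos(\pi X_1)$. Neither parameter has a uniformly consistent estimator. □

### A.3. The lower bound in Theorem 3.2.2

We first shift the regression function without changing the law of $(\delta,\delta Y)$. We then use the second moment method, as in Ingster et al. (2010).

*Step 1: a shift with bounded errors.* Let $T$ be the convolution of $(1-|x|)_+$ with a smooth symmetric density supported on $[-1,1]$. Summing over the integers, $\sum_jT(j-v)=1$ and $\sum_jjT(j-v)=v$.

Fix $\beta\in(0,1)$ and $q\in(p_*,1)$. Given $z\in\mathbb R$, draw an integer $J$ with $P(J=j\mid z)=T(j-\beta z)$. For small $|a|$, put

$$p_a(z)=q\{1-a\beta^{-1}\varsigma(z)\}.$$

In the rest of this step $z$ is standard normal. Then $\mathbb Ep_a=q$ and $\mathbb E[p_a(J+a)]=0$. The probabilities $\pi_j=P(J=j)$ are positive and symmetric, and $\pi_{j+1}/\pi_j\to0$ as $j\to\infty$. Hence $\mathbb E(J-j)_+\le C_\beta\pi_j$ for $j\ge0$.

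Define $u_j(a)$ by

$$\mathbb E[p_a(J+a-j)1\{J>j\}]+u_j(a)\,\mathbb E[p_a1\{J=j\}]=q\,\mathbb E(J-j)_++q\pi_j/3 .\tag{A.16}$$

For $j\ge0$, the first terms on the two sides differ by at most $C_\beta|a|\pi_j$. For $j<0$, the identity $\mathbb E[p_a(J+a-j)]=q\,\mathbb E(J-j)$ moves this difference to the event $\{J\le j\}$, where the same bound holds. Thus $\sup_j|u_j(a)-1/3|\le C_\beta|a|$.

Given $(z,J)$, let $Y=J+1$ with probability $u_J(a)$, let $Y=J-1$ with probability $u_J(a)-a$, and let $Y=J$ otherwise. Given $z$, let $\delta$ be independent of $Y$ and Bernoulli with parameter $p_a(z)$. Then

$$\mathbb E(Y\mid z)=\beta z+a,\qquad|Y-\beta z-a|\le4 .$$

The left side of (A.16) equals $\mathbb E[\delta(Y-j)_+]$. Taking second differences in $j$ shows that the law $\nu$ of $o=(\delta,\delta Y)$ does not depend on $a$.

*Step 2: embedding in the model.* Suppose that (7) fails, and put $D=\lfloor\min(d,n^2)/2\rfloor$. Along a subsequence, $D\log D\ge cn^2$. For $\alpha\le D$ and $\mathbf s\in\{\pm1\}^D$, use the conditional laws of Step 1 with

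$$z=Z_{\mathbf s}=D^{-1/2}\sum_{j\le D}s_jw(X_{D+j}),\qquad a=a_0\cos(\pi X_\alpha).$$

For small $a_0>0$, and after multiplying $Y$ by a small constant, these laws belong to $\mathcal M_d$. We again ignore the rescaling.

By Hoeffding's inequality, $P(|Y|>\log n)=o(1/n)$. We may therefore merge all observed responses with $|Y|>\log n$ into one label, which leaves $M=O(\log n)$ labels. Let $h_o(a,z)$ be the conditional probability of label $o$. Its derivatives in $z$ up to order six are uniformly bounded. With $N$ standard normal, put

$$c_1=\mathbb E_a\sum_o\frac{\{\mathbb E_N[Nh_o(a,N)]\}^2}{\nu(o)}=\mathbb E\big[\{\mathbb E(N\mid o,a)\}^2\big].$$

Since $\sum_o|h_o(a,z)-h_o(0,0)|\le C\beta|z|+C_\beta a_0$, the variable $\mathbb E(N\mid o,a)$ has $L^1$ norm at most $C\beta+C_\beta a_0$. Its fourth moment is at most $3$. By Hölder's inequality, $c_1$ can be made arbitrarily small, uniformly in $n$, by choosing first $\beta$ and then $a_0$ small.

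*Step 3: the second moment.* Let $P_0$ make the label independent of $\mathbf X$, with probabilities $\{\nu(o)+n^{-2}\}/(1+Mn^{-2})$. This law does not depend on $\alpha$. Let $\ell_{\mathbf s}$ be the likelihood ratio of one observation with respect to $P_0$.

Let $(N,N')$ be standard normal variables with correlation $\rho=\mathbf s\cdot\mathbf s'/D$. Replace the $w(X_{D+j})$ by normal variables one at a time. As five moments agree, Taylor's formula gives

$$\mathbb E[h_o(a,Z_{\mathbf s})h_o(a,Z_{\mathbf s'})]=\mathbb E[h_o(a,N)h_o(a,N')]+O(D^{-2})$$

for each fixed $a$. By the Hermite expansion and the bound $\mathbb Eh_o(a,N)^2\le\nu(o)$, the Gaussian term is at most

$$\nu(o)^2+\rho\,\{\mathbb E[Nh_o(a,N)]\}^2+\rho^2\nu(o).$$

Both $Mn^{-2}$ and $Mn^2D^{-2}$ are $o(1/n)$. Summing over labels,

$$\mathbb E_0(\ell_{\mathbf s}\ell_{\mathbf s'})\le\exp\{c_1\rho+M\rho^2+o(1/n)\}.$$

Let $\bar P_\alpha$ be the law of the sample when $\mathbf s$ is uniform. For independent uniform $\mathbf s$ and $\mathbf s'$, we have $\mathbb Ee^{\lambda\rho}\le e^{\lambda^2/(2D)}$, and $\mathbb Ee^{\lambda\rho^2}\le(1-2\lambda/D)^{-1/2}$ for $0\le\lambda<D/2$. Since $nM=o(D)$, the Cauchy–Schwarz inequality yields

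$$1+\chi^2(\bar P_\alpha,P_0^n)\le\{1+o(1)\}\exp(c_1^2n^2/D).\tag{A.17}$$

*Step 4: conclusion.* Choose $c_1^2\le c/4$. By (A.17), each $\bar P_\alpha$ has Kullback–Leibler divergence at most $\frac14\log D+o(1)$ from $P_0^n$. By Fano's inequality, any estimator of a uniform $\alpha\in\{1,\dots,D\}$ errs with probability at least $3/4-o(1)$.

Among the first $D$ components, only $g_\alpha$ is nonzero, and its supremum norm is a fixed positive constant. Uniformly consistent estimators would identify $\alpha$, so they do not exist.

Finally, suppose that $D\ge cn^2$ along a subsequence. Repeat the calculation with $a\equiv0$ and with $a\equiv a_0$. For small $c_1$, (A.17) puts both mixtures within total variation distance $1/4$ of $P_0^n$. Their values of $\mu$ differ by a fixed positive constant, so $\mu$ has no uniformly consistent estimator. □
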